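# Uniform Interpolation in a Decidable Extension of Unary Negation Fixpoint Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unary negation fixpoint logic (UNFP) lacks uniform interpolation, and the missing interpolants can lie outside least fixpoint logic. We ask whether decidability survives if one adds them, closes under the logical operations, and repeats. We show that it does. Over relational signatures without constants, and with infinite structures allowed, all UNFP formulas with at most one free variable belong to a decidable logic with computable uniform interpolants. The proof combines parity games with Ramsey theory. We deduce that conservative extension is decidable for UNFP sentences, and we show that guarded fixpoint logic has no effective extension of this kind.

## 1. Introduction

Much work on decidable logics explores how far modal logic can be extended without losing its good properties. The unary negation fragment UNF and its fixpoint extension UNFP [CS13] allow arbitrary conjunctive queries, but negate only formulas with at most one free variable. UNFP is decidable, and it contains both the two-way μ-calculus and monadic Datalog.

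One good property of the μ-calculus is *uniform interpolation* [DH00]: a formula has a strongest consequence over each subsignature. Benedikt, Bourhis and Vanden Boom [BBV19], extending [BCV15], show that every bounded-width fragment of UNFP has this property, while UNFP itself does not. Their counterexample says that three predicates properly colour a graph. After the predicates are forgotten, any uniform interpolant must define 3-colourability on finite graphs, which least fixpoint logic cannot do. They leave open whether the missing interpolants lie in some larger tame logic.

In this work we ask what happens when the repair is *iterated*. The new interpolants can be negated and placed under quantifiers and fixpoints, and the resulting formulas need interpolants of their own. Does this process stay within a decidable logic? Our main theorem says that it does.

**Theorem 1.1.** *Consider finite relational signatures without constants, with entailment over all structures, finite or infinite. There is a logic* UNFP⁺*, closed under Boolean operations and monadic fixpoints, such that:*

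1. *every* UNFP *formula with at most one free variable translates effectively into* UNFP⁺*;*
2. *satisfiability of* UNFP⁺ *is decidable;*
3. UNFP⁺ *has uniform interpolation, and the interpolants are computable.*

The back-and-forth method of [BBV19] codes a structure as a tree of small pieces over a finite alphabet. That coding is unavailable here, since obstructions to 3-colourability have unbounded size. Iteration also leads beyond ordinary colouring problems. Start from "the colours properly extend a given precolouring, and some $P$-element is red". Forget the colours, negate, require $P\neq\emptyset$, forget $P$, and negate again. The result says that *for every element there is a colouring* making it red.

We therefore work with trees of arbitrarily large finite pieces, and describe the pieces in a language of *conditions*. A forward mapping represents each condition by homomorphisms into a highly symmetric structure, its *template*. A backward mapping eliminates products with a template. Together they remove quantification over all finite pieces, and a parity game handles the tree.

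### Related work

Obtaining uniform interpolants by quantifying modulo bisimulation follows D'Agostino and Hollenberg [DH00]. Our amalgamation argument is the product construction used for Craig interpolation in [CS13]. Ten Cate and Comer [CC24] study how to repair Craig interpolation for first-order fragments by extension. Conservative extension is undecidable for the guarded fragment [JLMSW17].

Conditions combine the colouring quantifiers of MMSNP [FV98] with recursion in the style of nested flag-and-check queries [RK13]. Bodirsky, Knäuer and Rudolph [BKR21] show that constraint problems definable in monadic second-order logic have ω-categorical templates. We also need our templates to be effective and Ramsey. The use of such structures in decision procedures comes from Bodirsky, Pinsker and Tsankov [BPT13], and it has been applied to containment for MMSNP and its guarded extension [BMM18, BPR25]. Here we need to compute a formula of the original language, so that the argument can be repeated. Our treatment of two-way plays adapts ideas from [SE89, Var98].

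### Organization

Section 2 collects the tools we use. Section 3 defines the logic and reduces Theorem 1.1 to a statement about forgetting. Sections 4 and 5 give the forward and backward mappings, and Section 6 proves the statement about forgetting. Section 7 treats conservative extensions and guarded fixpoint logic, and Section 8 concludes.

## 2. Preliminaries

We identify a subset of a structure with the substructure it induces. We write $[k]=\{1,\dots,k\}$, and apply set operations to tuples componentwise. Models of formulas are non-empty.

### 2.1. Unary negation and bisimulations

We consider UNFP formulas with at most one free element variable, treating a sentence as a formula with a dummy variable. By the normal form of [CS13], they can be built from $X(x)$, Boolean operations, monadic least fixpoints, and *CQ-shaped formulas*. A CQ-shaped formula has one free variable. It is an existentially quantified conjunction of relational atoms and previously built formulas.

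Let $\varphi$ be a formula over $\sigma$ in some logic, and let $\tau\subseteq\sigma$. A *uniform interpolant* is a consequence $\theta$ of $\varphi$ over $\tau$ that entails every consequence $\psi$ of $\varphi$ whose signature meets $\sigma$ inside $\tau$. Both $\theta$ and $\psi$ range over the logic.

A *$\tau$-bisimulation* between $A$ and $B$ is a relation $\sim$ with the following property and its mirror image. If $a\sim b$ and $F\subseteq A$ is a finite set containing $a$, then there is a $\tau$-homomorphism $h:F\to B$ with $h(a)=b$ and $x\sim h(x)$ for all $x\in F$. This is the UN-bisimulation of [CS13], with no bound on width. A non-empty bisimulation is total in both directions.

A *block tree* is built from a root node by repeatedly attaching finite structures, called *blocks*. One element of a new block is identified with an existing node, and the others are fresh. Every node lies in at least one block, and the facts of the tree are those of its blocks. The incidence graph of nodes and blocks is a tree, possibly infinitely branching.

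### 2.2. Games

A *game scheme* has finitely many *modes*, finitely many *transitions* between modes, and an ω-regular set of winning transition sequences. To play over a set $A$, each mode $q$ is given a monotone operator $\Phi_q$. It takes one subset $V_e\subseteq A$ for each transition $e$ leaving $q$, and returns a subset of $A$.

At position $(a,q)$, Eve chooses $\bar V$ with $a\in\Phi_q(\bar V)$. Adam chooses $e$ and $a'\in V_e$, and play continues from $a'$ in the target mode of $e$. A player who cannot move loses.

In a *parity scheme*, transitions have priorities in $\{0,\dots,2d-1\}$, and Eve wins if the largest recurring priority is even. For $d$-tuples over a linear order and $0\le i<d$, write $u\lhd_{2i}v$ if the first $d-i$ entries of $u$ are lexicographically at most those of $v$. Write $u\lhd_{2i+1}v$ if they are strictly smaller. Thus

$$u\lhd_{2i}v\text{ fails}\iff v\lhd_{2i+1}u. \tag{1}$$

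Let $s$ be a partial map from positions to $d$-tuples. The *descending move* at $(a,q)\in\operatorname{dom}s$ assigns to a transition $e$ with target $q'$ and priority $p$ the set

$$V_e=\{a' : s(a',q')\text{ is defined and }s(a',q')\lhd_p s(a,q)\}.$$

We use two standard facts [SE89, EJ91, AN01, Wal02].

* **(G1)** From a scheme and a mode $q$, one can compute a term built from the operators and least and greatest fixpoints that always defines $\{a:\text{Eve wins from }(a,q)\}$. Conversely, every closed fixpoint term over monotone operators is defined in this way by a computable parity scheme, using the same operators and the identity.
* **(G2)** In a parity scheme, some map from Eve's winning positions to $d$-tuples of ordinals makes all descending moves legal. Conversely, if an ordinal-valued partial map makes all its descending moves legal, then Eve wins throughout its domain.

### 2.3. Ramsey classes and group actions

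A class of finite structures has the *Ramsey property* if, for all members $A,B$, it has a member $C$ with the following property. Every 2-colouring of the embeddings $A\to C$ is constant on $\{e\circ f\mid f:A\to B\text{ an embedding}\}$ for some embedding $e:B\to C$.

A topological group is *extremely amenable* if each of its continuous actions on a non-empty compact Hausdorff space has a fixed point. A surjection $[N]\to[n]$ is *rigid* if the first occurrences of its values come in increasing order.

* **(R1)** [Neš05, KPT05] Consider a class of finite linearly ordered structures in a countable relational signature, with countably many isomorphism types and arbitrarily large members. Suppose it is closed under isomorphism and substructures, and has the joint embedding and Ramsey properties. Then it is the class of finite structures embeddable in a countable homogeneous structure whose automorphism group is extremely amenable. An example is $(\mathbb Q,<)$.
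* **(R2)** Extreme amenability passes to finite products [KPT05] and to open subgroups [BPT13, Lemma 13].
* **(R3)** [GR71] For $k\le n$ there is $N$ with the following property. For every 2-colouring of the rigid surjections $[N]\to[k]$, there is a rigid $\pi:[N]\to[n]$ such that all $\rho\circ\pi$ with $\rho:[n]\to[k]$ rigid have the same colour.

A *Ramsey action* is a continuous action of an extremely amenable group $G$ on a countable discrete set $T$, with finitely many orbits on each $T^m$. It comes with an algorithm that lists names for these orbits and, for $f:[k]\to[m]$, computes the orbit of $\bar u\circ f$ from that of $\bar u$. Invariant relations are presented as sets of orbits.

By (R2), Ramsey actions are effectively closed under products and disjoint unions, using the product group. They are also closed under restriction to an invariant subset and under passing to a stabilizer $G_t$.

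## 3. Decidability and interpolation via forgetting

### 3.1. Conditions

*Conditions* over $\sigma$ have only set variables. They are generated by

$$\gamma::=R(X_1,\dots,X_k)=\emptyset\ \mid\ t=\emptyset\ \mid\ \gamma\wedge\gamma\ \mid\ \gamma\vee\gamma\ \mid\ \exists X.\gamma\ \mid\ \mathbf{gen}\,\bar Y{\to}\bar Z.\gamma,$$

where $R\in\sigma$ and $t$ is a Boolean set term. Inclusions and equations between terms are abbreviations.

We first interpret conditions in a finite structure $A$. The relational atom says that $R^A$ is disjoint from $X_1\times\dots\times X_k$. The operator **gen** binds two $k$-tuples of variables, whose values we view as subsets of $A\times[k]$. A *rule* is a pair $(Y,Z)$ satisfying $\gamma$. A *derivation* is a non-empty finite sequence of rules $(Y_i,Z_i)$ with $Y_i\subseteq\bigcup_{j<i}Z_j$, and it *derives* the elements of $\bigcup_iZ_i$. The **gen** condition holds if some derivation derives all of $A\times[k]$.

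An infinite structure satisfies a condition if all its finite substructures do, under the restricted valuation. The empty structure satisfies every condition.

**Lemma 3.1.**

1. *If $h:B\to A$ is a homomorphism and $A\models\gamma(\bar X)$, then $B\models\gamma(h^{-1}\bar X)$.*
2. *The valuations satisfying $\gamma$ in $A$ form a closed set in the product topology. The connectives $\wedge,\vee,\exists$ have their usual meaning on infinite structures too.*
3. *There is a computable condition $\gamma|P$ saying that the substructure $P$ satisfies $\gamma$.*

*Proof.* Part 1 is an induction for finite structures, and the general case follows by taking images of finite subsets.

For part 2, each finite substructure constrains only finitely many coordinates, which gives closedness. The claim for $\exists$ follows by compactness. For $\vee$, if two finite substructures refute the two disjuncts, then their union refutes both by part 1.

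For part 3, intersect every set occurring in an atom with $P$. In the case of **gen**, a derivation in $A$ restricts to $P$. A derivation in $P$ extends to $A$ by adding $(A\setminus P)\times[k]$ to every $Z_i$. ∎

### 3.2. The logic

A condition $\gamma(X_1,\dots,X_m,Z)$ defines a monotone *modality* and its dual:

$$[\gamma](\bar V)=\bigcup\{Z: A\models\gamma(\bar X,Z)\text{ for some }\bar X\subseteq\bar V\},\qquad\langle\gamma\rangle(\bar V)=\big([\gamma](\bar V^{c})\big)^{c}.$$

A superscript indicates the structure when needed. Lemma 3.1 and compactness give two properties.

* **(M1)** $a\in[\gamma]^A(\bar V)$ iff $a\in[\gamma]^F(\bar V\cap F)$ for every finite $F\ni a$.
* **(M2)** For a homomorphism $h:B\to A$, we have $h^{-1}([\gamma]^A(\bar V))\subseteq[\gamma]^B(h^{-1}\bar V)$ and $h(\langle\gamma\rangle^B(h^{-1}\bar V))\subseteq\langle\gamma\rangle^A(\bar V)$.

The formulas of UNFP⁺ are

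$$\varphi::=X\ \mid\ \neg\varphi\ \mid\ \varphi\vee\varphi\ \mid\ [\gamma](\varphi_1,\dots,\varphi_m)\ \mid\ \mu X.\varphi,$$

where $m\ge0$ and $X$ occurs positively in the body of $\mu X$. As in the μ-calculus, a formula defines a set of elements. Unless stated otherwise, formulas have no free set variables.

**Proposition 3.2.** UNFP *formulas with at most one free variable translate effectively into* UNFP⁺*. Every* UNFP⁺ *formula over $\sigma$ is invariant under $\sigma$-bisimulation.*

*Proof.* Only CQ-shaped formulas need translating. Take one with free variable $y_0$, bound variables $y_1,\dots,y_n$, and unary conjuncts $\varphi_i(y_{j_i})$. Let $\delta$ be the disjunction of all $Z_{j_i}\subseteq X_i$, together with $R(Z_{i_1},\dots,Z_{i_k})=\emptyset$ for each atom $R(y_{i_1},\dots,y_{i_k})$. Put

$$\gamma(\bar X,Z_0)=\mathbf{gen}\,Y_1{\to}Z_1\cdots\mathbf{gen}\,Y_n{\to}Z_n.\,\delta.$$

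The $Y_j$ do not occur in $\delta$, and $\delta$ stays true when a $Z_j$ shrinks. So each **gen** acts as a universal quantifier over singletons, and the formula is equivalent to $\langle\gamma\rangle(\bar\varphi)$.

For invariance, call $V\subseteq A$ and $V'\subseteq B$ *matched* if $a\in V\iff b\in V'$ whenever $a\sim b$. Modalities preserve matching by (M1) and (M2). So do Boolean operations and unions of fixpoint approximants. ∎

Call an operator $\Phi$ *expressible* if, on finite structures, $U\subseteq\Phi(\bar V)$ is equivalent to a condition. Further set variables are allowed as parameters.

**Lemma 3.3.** *Boolean terms and modalities $[\gamma]$ are expressible. Expressible operators are effectively closed under substitution into monotone arguments, and under least and greatest fixpoints in monotone arguments.*

*Proof.* Boolean terms are immediate. The other cases are:

$$\begin{aligned}
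U\subseteq[\gamma](\bar V)&\iff\mathbf{gen}\,Y{\to}Y'.\big(Y'\cap U=\emptyset\ \vee\ \exists\bar X Z\,(\bar X\subseteq\bar V\wedge\gamma\wedge Y'\cap U\subseteq Z)\big),\\
U\subseteq\Phi(\Psi)&\iff\exists Y\,(Y\subseteq\Psi\wedge U\subseteq\Phi(Y)),\\
U\subseteq\nu Y.\Phi&\iff\exists Y\,(U\subseteq Y\subseteq\Phi(Y)),\\
U\subseteq\mu Y.\Phi&\iff\exists W\,\big(U\subseteq W\wedge\mathbf{gen}\,Y{\to}Y'.(Y\subseteq W\wedge Y'\cap W\subseteq\Phi(Y))\big).
\end{aligned}$$

In the last line, induction along a derivation puts every $Y'_i\cap W$ inside the least fixpoint. Conversely, let $W$ be the least fixpoint and use its successive approximants, adding $W^c$ to every $Y'_i$. ∎

### 3.3. Forgetting

Sections 4–6 prove the following.

**Theorem 3.4 (Forgetting).** *Given a* UNFP⁺ *formula $\varphi$ over $\sigma$ and $\tau\subseteq\sigma$, we can compute a* UNFP⁺ *formula $\varphi_\tau$ over $\tau$ with the following property: $A,a\models\varphi_\tau$ iff $(A,a)$ is $\tau$-bisimilar to some pointed $\sigma$-structure satisfying $\varphi$.*

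*Proof of Theorem 1.1 from Theorem 3.4.* Part 1 is Proposition 3.2.

Over the empty signature all pointed structures are bisimilar. So $\varphi$ is satisfiable iff $\varphi_\emptyset$ holds in the one-element structure, which can be checked by exhaustive search. This proves part 2.

For part 3, clearly $\varphi\models\varphi_\tau$. Suppose $\varphi\models\psi$, where $\psi$ is over $\sigma'$. We may assume $\sigma\cap\sigma'=\tau$. Let $A$ be a $\sigma'$-structure with $A,a\models\varphi_\tau$. Choose $B,b\models\varphi$ and a $\tau$-bisimulation with $a\sim b$.

Form a structure $C$ on the pairs $(x,y)$ with $x\sim y$. A tuple belongs to $R^C$ if its first projection is in $R^A$ whenever $R\in\sigma'$, and its second projection is in $R^B$ whenever $R\in\sigma$. The graph of the first projection is a $\sigma'$-bisimulation. Indeed, the projection is a $\sigma'$-homomorphism, and a finite $F\subseteq A$ lifts by $x\mapsto(x,h(x))$, with $h$ supplied by $\sim$. Symmetrically, the second projection gives a $\sigma$-bisimulation. Hence $C,(a,b)$ satisfies $\varphi$, and therefore $\psi$, so $A,a\models\psi$. ∎

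If the truth of $\varphi$ does not depend on the element, neither does that of $\varphi_\tau$, because bisimulations are total. So sentences have sentences as interpolants.

## 4. From conditions to templates

A *template* for variables $\bar X$ is a $\sigma$-structure $T$ with subsets $\bar X^T$, an equivalence relation $E$, and a Ramsey action preserving all of these. A *morphism* into $T$ is a $\sigma$-homomorphism whose image lies in one $E$-class. The relation $E$ records global choices, such as which side of a disjunction is used.

**Lemma 4.1 (Forward mapping).** *From a condition $\gamma(\bar X)$ we can compute a template $T$ and a condition $\mathrm{col}_T(\bar C)$, with a variable $C_o$ for each orbit $o\subseteq T$, such that for every finite $A$:*

1. *$A\models\gamma(\bar X)$ iff some morphism $h:A\to T$ has $h^{-1}(\bar X^T)=\bar X$;*
2. *$A\models\mathrm{col}_T(\bar C)$ iff some morphism $h:A\to T$ has $h^{-1}(o)=C_o$ for all $o$.*

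The difficult case is **gen**, whose witness is an arbitrarily long sequence of morphisms. We first show how to treat such a sequence as a single map.

### 4.1. Lists of orbits

Fix a Ramsey action of $G$ on $T\ne\emptyset$. For a word $w$, let $\operatorname{red}(w)$ keep only the first occurrence of each letter. An *$m$-list* is a non-empty repetition-free word of orbits on $T^m$. For an $m$-list $\lambda$ and $f:[k]\to[m]$, obtain the $k$-list $\lambda\cdot f$ by composing each letter with $f$ and reducing. Then $(\lambda\cdot f)\cdot g=\lambda\cdot(f\circ g)$. We also index tuples by arbitrary finite sets.

**Lemma 4.2.** *We can compute a Ramsey action on a set $T^*$, and an invariant assignment of an $m$-list $\ell(\bar u)$ to each $\bar u\in(T^*)^m$, such that:*

1. *$\ell(\bar u\circ f)=\ell(\bar u)\cdot f$;*
2. *every $m$-list occurs;*
3. *two elements lie in the same orbit iff they have the same $1$-list.*

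When $T$ is finite, this is a variant of the familiar Ramsey expansion of finite Boolean algebras [GR71, KPT05].

*Proof.* Let $\mathcal K$ consist of the finite linearly ordered sets $A$ equipped with an $A$-list $\lambda_A$. View these as relational structures by recording $\lambda_A\cdot\bar u$ for every tuple $\bar u$. The embeddings $f:A\to B$ are the increasing injections with $\lambda_B\cdot f=\lambda_A$. The class is closed under substructures, and has finitely many isomorphism types of each size.

For $N\ge1$, order $U_N=\mathbb Q\times T^N$ lexicographically, using any linear order on $T^N$. A tuple in $U_N$ determines a word of $N$ orbits, one from each $T$-coordinate. Assign the tuple the reduction of this word. All finite substructures of $U_N$ then belong to $\mathcal K$.

Let $B\in\mathcal K$, with $\lambda_B$ represented by $h_1,\dots,h_n\in T^B$. For an increasing injection $\iota:B\to\mathbb Q$ and a rigid surjection $\pi:[N]\to[n]$, the map

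$$e_\pi(b)=\big(\iota(b),h_{\pi(1)}(b),\dots,h_{\pi(N)}(b)\big)$$

embeds $B$ in $U_N$. This gives joint embedding. The group $H=\operatorname{Aut}(\mathbb Q,<)\times G^N$ acts on the set $U_N$, and $g\circ e_\pi$ is again an embedding for each $g\in H$.

For the Ramsey property, suppose $A$ embeds in $B$ and $\lambda_A$ has length $k$. Take $N$ from (R3) for $k$ and $n$. Extend a given 2-colouring $\chi$ of the embeddings $A\to U_N$ arbitrarily to all maps $A\to U_N$. Since $H$ is extremely amenable, the closure of the $H$-orbit of $\chi$ contains an $H$-invariant colouring $\chi_0$.

On maps with strictly increasing $\mathbb Q$-coordinate, $\chi_0$ depends only on the word of $N$ orbits. The words that reduce to $\lambda_A$ correspond exactly to the rigid surjections $[N]\to[k]$. Choose $\pi$ by (R3) for the induced colouring.

If $f:A\to B$ is an embedding, the word of orbits of $h_1f,\dots,h_nf$ corresponds to a rigid $\rho:[n]\to[k]$. The word of $e_\pi f$ then corresponds to $\rho\circ\pi$. Hence $\chi_0(e_\pi f)$ does not depend on $f$. Some $g\in H$ satisfies $\chi(ge_\pi f)=\chi_0(e_\pi f)$ for these finitely many $f$, so $ge_\pi$ is monochromatic. By compactness, a finite substructure of $U_N$ suffices for all colourings.

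Now take $T^*$ from (R1). By homogeneity, the orbit of a tuple is determined by its order pattern and its list. This makes the orbits computable and gives the three properties. ∎

### 4.2. Forward mapping

*Proof of Lemma 4.1.* We use induction on $\gamma$, where $\bar X$ is any finite tuple containing its free variables.

*Atoms.* Let $T$ be the finite set of truth assignments to $\bar X$, with trivial group and a single $E$-class. For $t=\emptyset$, keep the assignments falsifying $t$ and make all relations full. For $R(X_1,\dots,X_k)=\emptyset$, make all relations full and then remove $X_1^T\times\dots\times X_k^T$ from $R$. The condition $\mathrm{col}_T$ says that $\bar C$ partitions the domain and that no fact is sent to a non-fact.

*Disjunction.* Take the disjoint union of the two templates, including their equivalence relations. The condition $\mathrm{col}_T$ says that the colouring condition of one side holds and the colours of the other side are empty.

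*Conjunction.* Take the part of the product template on which the two coordinates agree about $\bar X$. Its orbits are pairs of orbits. The condition $\mathrm{col}_T$ guesses colourings $\bar C^1,\bar C^2$ for the two factors. It requires $C^1_{o_1}\cap C^2_{o_2}$ to equal $C_{(o_1,o_2)}$ for retained pairs, and to be empty for the others.

*Existential quantifier.* Drop the subset $X^T$.

*The case $\mathbf{gen}\,\bar Y{\to}\bar Z.\eta$.* Let $T$ be the template of $\eta(\bar X,\bar Y,\bar Z)$. If it is empty, keep it. Otherwise call a word of orbits of $T$ *good* if:

* for each $X\in\bar X$, either all its letters lie in $X^T$ or none do;
* for each $j$, some letter lies in $Z_j^T$, and every letter in $Y_j^T$ is strictly preceded by one in $Z_j^T$.

A word is good iff its reduction is. Let $T'$ consist of the elements of $T^*$ with good lists. A tuple of $T'$ belongs to $R$, to $E$, or to $X\in\bar X$ if every orbit in its list lies in that relation of $T$. Lemma 4.2(1), applied to tuples of length at most three, shows that $E$ is an equivalence relation.

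View a map $h:A\to T^*$ as an $A$-indexed tuple, and represent $\ell(h)$ by maps $h_1,\dots,h_n:A\to T$. By Lemma 4.2(1), $\ell(h(a))$ is the reduced word of orbits of $h_1(a),\dots,h_n(a)$. Moreover, $h$ is a morphism into $T'$ iff all these words are good and every $h_i$ is a morphism. Conversely, by Lemma 4.2(2), every finite non-empty sequence of maps $A\to T$ has its reduced word of orbits realized by some $h$.

By induction, the morphisms $h_i$ that pull $\bar X^T$ back to $\bar X$ yield exactly the rules. Goodness says that these rules form a derivation of $A\times[k]$. This proves part 1.

For part 2, $\mathrm{col}_{T'}$ has a variable $C_\lambda$ for each good $1$-list. It says that these sets partition the domain and that

$$\mathbf{gen}\,\bar Y'{\to}\bar Z'.\ \exists\bar D\,\big(\mathrm{col}_T(\bar D)\wedge\kappa\big).$$

Here $\bar Y',\bar Z',\bar D$ are indexed by the orbits of $T$, and $\kappa$ is the conjunction of:

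* $D_o\cap C_\lambda=\emptyset$ whenever $o$ does not occur in $\lambda$;
* $D_o\cap C_\lambda\subseteq Y'_{o'}$ whenever $o'$ precedes $o$ in $\lambda$;
* $Z'_o=D_o\cup\bigcup\{C_\lambda:o\text{ does not occur in }\lambda\}$ for every $o$.

A complete derivation amounts to a sequence of morphisms into $T$ in which each $a\in C_\lambda$ receives exactly the orbits of $\lambda$, each only after its predecessors in $\lambda$. This says precisely that the reduced word of $a$ is $\lambda$. ∎

## 5. From templates back to conditions

Let $G$ act by automorphisms on a non-empty $\sigma$-structure $T$, and suppose the action is Ramsey. For any $\sigma$-structure $A$, the group acts on the direct product $A\times T$ through the second coordinate. The *code* of an invariant set $X\subseteq A\times T$ consists of the sets $X_o=\{a:\{a\}\times o\subseteq X\}$, one for each orbit $o$.

Extreme amenability gives the following principle, both for $G$ and for each stabilizer $G_t$.

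* **(Inv)** A non-empty, closed, invariant family of tuples of subsets of $A\times T$ has an invariant member.

**Lemma 5.1 (Backward mapping).** *From $\gamma(\bar X)$ and the action on $T$ we can compute a condition $\gamma/T$ such that, for every $A$ and all invariant $\bar X$,*

$$A\times T\models\gamma(\bar X)\iff A\models(\gamma/T)(\text{codes of }\bar X).$$

*Proof.* Each side holds iff it holds for all finite substructures of $A$, so assume $A$ is finite. We use induction on $\gamma$, for all Ramsey actions simultaneously.

The atom $R(X_1,\dots,X_k)=\emptyset$ becomes the conjunction of $R((X_1)_{o_1},\dots,(X_k)_{o_k})=\emptyset$ over those orbits for which $o_1\times\dots\times o_k$ meets $R^T$. Boolean atoms are checked on each orbit. The translation commutes with $\wedge$ and $\vee$. By (Inv), a witness for $\exists X$ can be chosen invariant, so we quantify over its code.

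Now let $\gamma=\mathbf{gen}\,\bar Y{\to}\bar Z.\eta$ and $\Omega=A\times T\times[k]$. A *rule* now means a pair of subsets of $\Omega$ satisfying $\eta$ in $A\times T$. The rules form a closed $G$-invariant family. We describe $\gamma$ by a game over $A$.

*The game.* Choose a representative $t_o$ of each orbit $o$. The modes are the pairs $(o,j)$ with $j\in[k]$. Each orbit $\omega\subseteq o\times o'$ of pairs gives a transition from $(o,j)$ to $(o',j')$, for all $j,j'$.

The orbits of pairs starting in $o$ correspond to the $G_{t_o}$-orbits on $T$. So a move $\bar V$ in mode $(o,j)$ is the code of a $G_{t_o}$-invariant set $L\subseteq\Omega$. Declare it legal at $a$ if some rule $(Y,Z)$ has $Y\subseteq L$ and $(a,t_o,j)\in Z$. By (Inv), this rule can be chosen $G_{t_o}$-invariant. The induction hypothesis for $\eta$ and $G_{t_o}$ then shows that the operator of the mode is a modality, with the codes of $\bar X$ as parameters.

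A *realization* of $\omega_0\omega_1\cdots$ is a sequence $t_0,t_1,\dots$ with $(t_i,t_{i+1})\in\omega_i$. Adam wins an infinite play if it has a realization in which some element $t$ occurs infinitely often.

This winning condition is effectively ω-regular. A Büchi automaton guesses the orbits of $(t,t_i)$, checks each step against the orbits of triples, and accepts at diagonal orbits. Every run has a realization, because a representative triple can be moved by $G$ to extend the current pair $(t,t_i)$.

By (G1) and Lemma 3.3, some computable condition says that Eve wins from every position. We show that it is the required $\gamma/T$.

*Suppose $A\times T\models\gamma$.* Call a linear order on $\Omega$ *justified* if every $z\in\Omega$ has a rule $(Y_z,Z_z)$ with $z\in Z_z$ and all of $Y_z$ strictly below $z$. On a finite substructure we obtain such an order and such rules by sorting elements according to when they are first derived. These data restrict to smaller substructures. So, by compactness of the space of orders together with families $(Y_z,Z_z)_{z\in\Omega}$, the justified orders form a non-empty compact set. This set is $G$-invariant, and hence contains a $G$-invariant order $<$.

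At $(a,(o,j))$, Eve plays $L=\{z:z<(a,t_o,j)\}$, which is legal. By invariance, the triples $(a_i,t_i,j_i)$ strictly decrease along *every* realization of the resulting play. They are therefore distinct. Since $A\times[k]$ is finite, no $t$ occurs infinitely often, and Eve wins.

*Suppose $A\times T\not\models\gamma$.* Then $A\times F\not\models\gamma$ for some finite $F\subseteq T$. Let $W$ be the set of elements of $A\times F\times[k]$ that no derivation in $A\times F$ derives. Derivations can be concatenated, so $W\ne\emptyset$. For the same reason, if $(Y,Z)$ is a rule and $Z$ meets $W$, then $Y$ meets $W$.

Adam maintains a triple $(a,t,j)\in W$ such that the position is $(a,(o,j))$ with $t\in o$. Suppose Eve plays $L$, made legal by a rule $(Y,Z)$. Choose $g$ with $gt_o=t$. The rule $(gY,gZ)$ has $(a,t,j)\in gZ$, so there is $(a',t',j')\in gY\cap W$. Since $(a',g^{-1}t',j')\in L$, Adam can move to $a'$ along the transition given by the orbit of $(t,t')$ and $j'$. Either Eve gets stuck, or the play has a realization inside the finite set $F$. Adam wins in both cases. ∎

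## 6. Computing the result of forgetting

We now prove Theorem 3.4. We first make the evaluation game for $\varphi$ local to blocks. We then summarize a winning strategy by finitely many colours, and let Eve build a bisimilar model one coloured block at a time.

### 6.1. Localization

In a block tree, the *blockwise* version of an operator $\Phi$ holds at $v$ if $v\in\Phi^D(\bar V\cap D)$ for every block $D$ containing $v$.

**Lemma 6.1.** *From $\varphi$ we can compute a parity scheme with modes $Q$ and initial mode $q_0$. Each mode is either* universal*, with operator $[\gamma_q]$, or* existential*, with operator $\langle\gamma_q\rangle$. Moreover:*

1. *if $B,b\models\varphi$, then Eve wins from $(b,q_0)$ over $B$;*
2. *if Eve wins from $(v,q_0)$ over a block tree $M$, with universal operators evaluated blockwise, then $M,v\models\varphi$.*

*Proof.* Push negations inward. Intersection, union and the identity are modalities, and blockwise evaluation does not change them.

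For every other occurrence of $[\gamma](\bar V)$, let $T$ be the template of $\gamma(\bar X,Z)$, and put $\Box_o=[\mathrm{col}_T(\bar C)\wedge Z=C_o]$. Replace the occurrence by $\mathrm{Loc}(\bar V)=\bigcup_{o\subseteq Z^T}C_o$, where $\bar C$ is the greatest solution of

$$C_o=\Box_o(\bar C)\cap\bigcap\{V_i:o\subseteq X_i^T\}. \tag{2}$$

This simultaneous fixpoint can be written with nested ones. By monotonicity and (G1), two inclusions suffice.

First, $[\gamma](\bar V)\subseteq\mathrm{Loc}(\bar V)$ in every structure. Suppose $\gamma(\bar X,Z)$ holds with $\bar X\subseteq\bar V$. By Lemmas 4.1 and 3.1(2), some $\bar C$ satisfies $\mathrm{col}_T$ and has $\bar X,Z$ as the corresponding unions of colours. Each $C_o$ is contained in the right side of (2). Hence $\bar C$ lies below the greatest solution, and $Z\subseteq\mathrm{Loc}(\bar V)$.

Second, in a block tree $M$, the blockwise value of $\mathrm{Loc}(\bar V)$ is contained in $[\gamma]^M(\bar V)$. Let $\bar C$ solve (2) blockwise, and let $v\in C_o$ with $o\subseteq Z^T$. We build a morphism $h:M\to T$ outward from a choice of $h(v)\in o$, maintaining that $h(y)\in o'$ implies $y\in C_{o'}$.

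When we enter a block through $y$, equation (2) supplies a morphism on that block that respects $\bar C$ in this sense and sends $y$ into the orbit of $h(y)$. We move it by the group so that it agrees with $h$ at $y$. Adjacent blocks overlap, so all images lie in one $E$-class.

By Lemma 4.1, $M\models\gamma(h^{-1}\bar X^T,h^{-1}Z^T)$. Also $h^{-1}\bar X^T\subseteq\bar V$ and $v\in h^{-1}Z^T$, as required. ∎

### 6.2. Admissible colourings

Fix this scheme, with priorities below $2d$. A *record* is a partial map from $Q$ to $d$-tuples over a linear order. The *type* of a record, or of a pair of records, specifies the domains and which relations $\lhd_p$ hold between entries. There are finitely many types, and they can be listed.

Finitely many records can always be moved into $\mathbb N^d$ or $\mathbb Q^d$ without changing these relations. The structure $(\mathbb Q^d,(\lhd_p)_p)$ is homogeneous: extend a finite partial isomorphism on the first coordinate, then separately within each fibre, and so on.

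A *colour* is the type of a pair $(r,r')$. Its *source* and *target* are the types of $r$ and $r'$. For a record type $\theta$, let $\Delta_\theta$ be the colour of $(r,r)$ with $r$ of type $\theta$.

Let $D$ be a finite $\sigma$-structure, and let $c$ assign colours with source $\theta$ to its elements. Call $c$ *$\theta$-admissible* if there are records $r$ and $(s_v)_{v\in D}$ such that:

* $(r,s_v)$ has type $c(v)$ for each $v$;
* for each $v$ and each universal $q\in\operatorname{dom}s_v$, the descending move at $(v,q)$ is legal in $D$.

Here descending moves refer to $s(v,q)=s_v(q)$. The record $r$ will belong to the node at which $D$ is attached.

**Lemma 6.2.** *There is a computable condition $\mathrm{adm}_\theta(\bar C)$ which, on finite structures, says that the sets $C_c$ are the classes of a $\theta$-admissible colouring.*

*Proof.* Require $\bar C$ to be a partition. Consider a parity scheme with modes $Q\sqcup Q^\circ$, where the copy $Q^\circ$ names the entries of $r$. The operator at a mode $x$ is the intersection of the following:

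* (a) the set of $v$ for which $c(v)$ says that $x$ is defined;
* (b) for each mode $y$ and priority $p$, the set $V_e\cup\{v:c(v)\text{ does not assert }y\lhd_px\}$, where $e$ is a new transition from $x$ to $y$ of priority $p$;
* (c) if $x\in Q^\circ$, the operator returning $D$ when $V_e=D$ and $\emptyset$ otherwise, where $e$ is a new loop of priority $0$;
* (d) if $x\in Q$ is universal, $[\gamma_x]$ with its original transitions.

These are Boolean terms or modalities, with parameters $\bar C$. By (G1) and Lemma 3.3, some condition says that Eve wins from every position allowed by (a). We check that this is equivalent to admissibility.

If $c$ is admissible, take witnessing records in $\mathbb N^d$. They make all descending moves legal, so Eve wins by (G2).

Conversely, take the map supplied by (G2). By (c), its value at $(v,x)$ is independent of $v$ for $x\in Q^\circ$, and this defines $r$. By (b), every comparison asserted by $c(v)$ holds. By (1), every comparison denied by $c(v)$ therefore fails. So $(r,s_v)$ has type $c(v)$, and (d) gives the remaining requirement. ∎

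### 6.3. The forgetting game

A *$\theta$-block* is a finite $\sigma$-structure $D$ with a root $u$ and a $\theta$-admissible colouring $c$ such that $c(u)=\Delta_\theta$. This forces $s_u=r$. So each component of the descending move at $(u,q)$ is a fixed union of colour classes. We denote this tuple of unions by $\bar S_q$.

The block *witnesses* an existential mode $q$ defined in $\theta$ if $u\in\langle\gamma_q\rangle^D(\bar S_q)$. It *fits* $(a,\bar V)$ via a $\tau$-homomorphism $h:D\to A$ if $h(u)=a$ and $h(v)\in V_{c(v)}$ for all $v$.

The *forgetting game* is played over a $\tau$-structure $A$. Its modes are the record types and its transitions are the colours. A move $\bar V$ is legal at $(a,\theta)$ if the following hold.

* **(All)** Every finite $F\ni a$, rooted at $a$ and with the relations of $\sigma\setminus\tau$ empty, can be coloured as a $\theta$-block that fits $(a,\bar V)$ via the inclusion.
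* **(Ex$_q$)** For each existential $q$ defined in $\theta$, some $\theta$-block witnessing $q$ fits $(a,\bar V)$.

A sequence $c_0c_1\cdots$ is *bad* if there are an odd $p$, an index $n$, and modes $q'_n,q'_{n+1},\ldots\in Q$ such that:

* every $c_i$ with $i\ge n$ asserts $r'(q'_{i+1})\lhd_{p-1}r(q'_i)$;
* infinitely many $c_i$ assert $r'(q'_{i+1})\lhd_p r(q'_i)$.

Eve wins the infinite plays that are not bad. This is an ω-regular condition.

**Lemma 6.3.** *$(A,a)$ is $\tau$-bisimilar to a pointed model of $\varphi$ iff Eve wins the forgetting game from $(a,\theta)$ for some $\theta$ in which $q_0$ is defined.*

*Proof.* **From a model to a strategy.** Suppose $a\sim b$ and $B,b\models\varphi$. Lemma 6.1(1) and (G2) give ordinal-valued records on $B$, with $q_0\in\operatorname{dom}s_b$, that make all descending moves legal. At position $(x,\theta)$, Eve maintains a partner $y$ with $x\sim y$ and $s_y$ of type $\theta$. She plays

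$$V_c=\{x' : x'\sim y'\text{ for some }y'\text{ such that }(s_y,s_{y'})\text{ has type }c\}.$$

For (All), map $F$ into $B$ using the bisimulation and pull back the records. The resulting colouring is admissible by (M2).

For (Ex$_q$), (M1) gives a finite $D\ni y$ in which the descending move at $(y,q)$ is still legal. Colour $v\in D$ by the type of $(s_y,s_v)$. This colouring is admissible by (M2), and the bisimulation supplies the map into $A$.

After Adam's move, Eve takes the corresponding $y'$ as her new partner. A bad play would give an infinite lexicographic descent among tuples of ordinals of a fixed length. So Eve wins.

**From a strategy to a model.** Fix a winning strategy. We build a block tree $M$ and a map $\pi:M\to A$. Each node $v$ carries a finite play that follows the strategy and ends in $(\pi(v),\theta_v)$. The root $v_0$ carries the initial position.

At $v$, consider Eve's next move. Attach a fresh copy of a block from (All) for every finite $F\ni\pi(v)$, and of a block from (Ex$_q$) for every relevant $q$. Extend $\pi$ by the fitting maps. A new node $w$ carries the play extended by Adam's choice of $c(w)$ and $\pi(w)$.

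The map $\pi$ is a $\tau$-homomorphism. Because of the blocks from (All), its graph is a $\tau$-bisimulation. It remains to prove $M,v_0\models\varphi$.

Choose a record in $\mathbb Q^d$ of the right type for $v_0$. For each block attached at $v$, take records witnessing admissibility, and apply an automorphism of $\mathbb Q^d$ that sends the root record to $s_v$. This assigns records to all of $M$.

In the game of Lemma 6.1(2), Eve plays at $(v,q)$ the descending move, restricted to the blocks containing $v$. For universal $q$, this is legal because each of these blocks is admissible. For existential $q$, it is legal by (M2) and the witnessing block attached at $v$.

Suppose a resulting play from $(v_0,q_0)$ has an odd largest recurring priority $p$. From some point on, its values $s_v(q)$ decrease in the sense of $\lhd_{p-1}$ at every step, and in the sense of $\lhd_p$ infinitely often. No position can then recur infinitely often. Since $Q$ and all blocks are finite, the play gives a walk in the incidence tree of $M$ that visits each vertex only finitely often.

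Such a walk converges to an infinite branch. It visits all the nodes $u_0,u_1,\dots$ of that branch, and its last visits to them occur in this order. Let $q'_i$ be the mode at the last visit to $u_i$. These modes show that the sequence of types of the pairs $(s_{u_i},s_{u_{i+1}})$ is bad. But that sequence comes from a play following Eve's winning strategy in the forgetting game, a contradiction.

So Eve wins over $M$, and Lemma 6.1(2) gives $M,v_0\models\varphi$. ∎

### 6.4. Defining the game in the logic

The requirement (Ex$_q$) ranges over all finite structures that map into $A$, however large. The two mappings let us eliminate this quantifier.

**Lemma 6.4.** *Each operator of the forgetting game is defined by a computable* UNFP⁺ *formula over $\tau$ that is positive in its free set variables $\bar V$.*

*Proof.* By (M1), (All) is defined by $[\mathrm{adm}_\theta(\bar C)\wedge Z=C_{\Delta_\theta}](\bar V)$, after replacing the atoms over $\sigma\setminus\tau$ by true. It implies $a\in V_{\Delta_\theta}$, which we assume when treating (Ex$_q$).

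Let $T$ be the template of $\mathrm{adm}_\theta$, with group $G$. Each $t\in T$ has a unique colour $c(t)$, by Lemma 4.1 applied to a one-element structure without facts. Let $t_0$ range over representatives of the orbits of colour $\Delta_\theta$. Let $T_0$ be the $E$-class of $t_0$, with the Ramsey action of $G_{t_0}$.

Expand $A$ to $A^+$ by making the relations of $\sigma\setminus\tau$ full. Colour $A^+\times T_0$ through its second coordinate, which defines the sets $\bar S_q$ there. Put

$$P(\bar V)=\{(x,t)\in A^+\times T_0:x\in V_{c(t)}\}.$$

We claim that (Ex$_q$) holds iff, for some $t_0$ and with $P=P(\bar V)$,

$$(a,t_0)\in\langle\gamma_q\rangle^{P}(\bar S_q\cap P). \tag{3}$$

Suppose a witnessing block fits via $h$. It has a colour-preserving morphism $f$ into $T$, and after moving $f$ by the group, its root goes to some $t_0$. Then $(h,f)$ is a homomorphism into $P$, and (M2) gives (3).

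Conversely, by (M1), statement (3) already holds in a finite substructure of $P$ containing $(a,t_0)$. This substructure is admissible because it projects into $T_0$. It fits via its projection to $A$.

Now let $\varepsilon_{q,t_0}(\bar N,Z_0)$ say that there are $G_{t_0}$-invariant subsets $\bar X,Z$ of $A^+\times T_0$ such that:

* $\bar X\cap\bar S_q=\emptyset$ and $Z_0\times\{t_0\}\subseteq Z$;
* the substructure $P(\bar N^c)$ satisfies $\gamma_q(\bar X,Z)$.

By Lemmas 3.1(3) and 5.1, this is a computable condition on $A^+$. It becomes a condition over $\tau$ on replacing $R(X_1,\dots,X_k)=\emptyset$ by $\bigvee_i(X_i=\emptyset)$ for each $R\notin\tau$.

If $\bar N\subseteq\bar V^c$, then $P(\bar N^c)\supseteq P$, with equality for $\bar N=\bar V^c$. Conditions pass to substructures, and by (Inv) witnesses containing $(a,t_0)$ can be chosen $G_{t_0}$-invariant. Therefore

$$a\in[\varepsilon_{q,t_0}](\bar V^c)\iff(a,t_0)\in[\gamma_q]^P(P\setminus\bar S_q).$$

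Taking complements and using (3), we see that (Ex$_q$) is defined by $\bigvee_{t_0}\langle\varepsilon_{q,t_0}\rangle(\bar V)$. ∎

By (G1) and Lemma 6.4, Eve's winning set in each mode $\theta$ is defined by a computable UNFP⁺ formula over $\tau$. Let $\varphi_\tau$ be the disjunction of these formulas over the types in which $q_0$ is defined. Lemma 6.3 shows that it is correct. This proves Theorem 3.4, and with it Theorem 1.1.

## 7. Further results on interpolation

### 7.1. Conservative extensions

Our interpolants lie outside UNFP, but they answer a question posed entirely within it.

**Theorem 7.1.** *Given* UNFP *sentences $\varphi,\psi$ and a signature $\tau$, it is decidable whether every* UNFP *sentence over $\tau$ entailed by $\varphi$ is entailed by $\psi$. In particular, it is decidable whether $\psi\wedge\psi'$ is a deductively conservative extension of $\psi$.*

*Proof.* Enlarge the signatures to contain $\tau$. We show that the property is equivalent to $\psi\models\varphi_\tau$, which is decidable by Theorem 1.1. That entailment suffices, since $\varphi_\tau$ is a uniform interpolant.

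Conversely, suppose $\psi\wedge\neg\varphi_\tau$ is satisfiable. Apply the model construction of Lemma 6.3 to this formula, with the empty subsignature and a one-element $A$. The blocks from (All) are singletons. There are finitely many triples $(\theta,\bar V,q)$, and we can reuse one witnessing block for each. So the formula has a block tree model $M$ with blocks of size at most some $k$. Increase $k$ to bound the number of variables in each CQ-shaped subformula of $\varphi$.

Restrict the forgetting game for $\varphi$ and $\tau$ to blocks of size at most $k$. Each requirement (Ex$_q$) is now a union of conjunctive queries. By pulling back colourings, (All) is equivalent to

$$\bigwedge_D\neg\exists\bar y\,\Big(\mathrm{facts}_D(x,\bar y)\wedge\bigwedge_c\bigvee_{v\in D}\neg V_{c(v)}(y_v)\Big).$$

Here $D$ ranges over rooted $\tau$-structures of size at most $k$, the variable of the root is $x$, and $c$ ranges over the colourings that make $D$ a $\theta$-block. This uses only unary negation and is positive in $\bar V$. So the restricted game gives a UNFP formula $\varphi^k(x)$ over $\tau$.

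The existential modes for $\varphi$ come from CQ-shaped subformulas, so their witnesses have size at most $k$. The first half of the proof of Lemma 6.3 thus gives $\varphi\models\forall x\,\varphi^k(x)$.

If $\varphi^k$ held somewhere in $M$, the second half would give a model $M'$ of $\varphi$ and a $\tau$-homomorphism $\pi:M'\to M$. Its graph would still be a bisimulation: starting at any node of $M'$, we can lift all of $M$ one block at a time, using the attached copies of sets of size at most $k$. This contradicts $M\models\neg\varphi_\tau$. Hence $\psi$ does not entail $\forall x\,\varphi^k(x)$. ∎

### 7.2. Failure for guarded fixpoint logic

Theorem 1.1 has no analogue for guarded fixpoint logic GFP, and hence none for guarded negation fixpoint logic. The argument combines the dummy guards of [BBV19] with the grammar encoding of [Shm93].

**Proposition 7.2.** *No logic that effectively contains the* GFP *sentences has both decidable entailment and computable uniform interpolants.*

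*Proof.* It is undecidable whether a grammar $\Gamma$ in Chomsky normal form generates all of $\{0,1\}^+$. Let $\tau=\{P,P',R_0,R_1\}$, and let the GFP sentence $\psi$ say that a non-empty path of $R_0$- and $R_1$-edges leads from $P$ to $P'$. With a fresh ternary relation $K$, take the simultaneous least fixpoint

$$X_Nxy:=Kxyy\wedge\Big(\bigvee_{N\to i}R_ixy\ \vee\bigvee_{N\to N'N''}\exists z\,(Kxyz\wedge X_{N'}xz\wedge X_{N''}zy)\Big).$$

Let $\varphi=\exists xy\,(Kxyy\wedge Px\wedge P'y\wedge X_Sxy)$, where $S$ is the start symbol. This GFP sentence implies that some path from $P$ to $P'$ has its label in $L(\Gamma)$. The converse holds when $K$ is full. Compute a uniform interpolant $\theta$ for $\varphi$ over $\tau$.

If $L(\Gamma)=\{0,1\}^+$, every $\tau$-model of $\psi$ expands to a model of $\varphi$, so $\psi\models\theta$.

Otherwise take a non-empty word $w\notin L(\Gamma)$. The statement that some path from $P$ to $P'$ has a label other than $w$ is a regular path property, and hence a GFP sentence over $\tau$. It follows from $\varphi$, and so from $\theta$. The simple path labelled $w$, with its ends marked $P$ and $P'$, violates it and satisfies $\psi$. Thus $\psi\not\models\theta$.

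Deciding $\psi\models\theta$ would therefore decide universality. ∎

## 8. Conclusions

We have shown that forgetting can be alternated arbitrarily often with the operations of UNFP without losing decidability, when it is applied to formulas with at most one free element variable and no free fixpoint variables. All the resulting properties lie in one explicit logic with uniform interpolation.

Several questions remain. Our construction pays an exponential for each nested **gen**, and we do not determine the exact complexity. We do not know whether UNFP⁺ is strictly larger than the closure of UNFP under forgetting. The models built in Section 6 are generally infinite, so the proof does not cover entailment over finite structures. Finally, Proposition 7.2 forgets a guard. It leaves open whether guarded negation fixpoint logic has a decidable extension with uniform *modal* interpolation, where the guard signature is retained.
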